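# Perfect Recall in Stochastic Differential Games for Two-Phase Convection–Diffusion SPDEs with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players control the diffusivity and the drift of a stochastic partial differential equation (SPDE) on a line made of two homogeneous half-lines. The noise is additive. It is a scalar fractional Brownian motion of Hurst index $H>1/4$, with different intensities in the two phases. We assume that distinct actions produce distinct diffusion and drift coefficients. For $H\le 1/2$, which includes Brownian motion, we prove that the state at a single time, observed on one small interval in each phase, almost surely determines the initial state, the past of the noise and the past controls of both players. The controls need only be measurable. Consequently, every history-dependent strategy is a Markov feedback. The threshold is sharp: for every $H>1/2$, recovery fails in a model where the players act on one phase only. We also treat a heat regulation problem in which the intensity of a Brownian noise is controlled.

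## 1 Introduction

SPDEs with discontinuous coefficients describe heat flow in composite materials under random forcing. Their control was studied by Agram, Turpin and Zougar [1]. Agram and Zougar [2] then introduced a nonzero-sum game in which one player acts on the diffusivity and the other on the transport, and they discussed its open-loop equilibria through maximum principles.

We consider their model with additive noise,
$$
dY(t,x)=\big[\mathcal A^{u_1,u_2}_{\rho,a,b}Y(t,x)+\kappa(x,u_1(t),u_2(t))\big]dt+\sigma(x)\,dB^H(t),\qquad Y(0,\cdot)=\xi, \tag{1}
$$
on $[0,T]\times\mathbb R$, where
$$
\mathcal A^{u_1,u_2}_{\rho,a,b}=\frac{\rho(x)}2\,\partial_x\big(a(x,u_1)\,\partial_x\big)+b(x,u_2)\,\partial_x. \tag{2}
$$
Each of $\rho,a,b,\kappa,\sigma$ is constant in $x$ on either side of the interface $x=0$, and a superscript $\pm$ denotes its value on $\{\pm x>0\}$. The process $B^H$ is a standard fractional Brownian motion. The noise in [2] corresponds to $H=1/2$, and its intensity jumps at the interface in the example of [2, Section 4.2].

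The aim of this paper is to find out what the present temperature reveals about the way the game has been played. In a homogeneous rod it reveals very little, because the controls enter the state only through three time integrals. One interface changes the answer. Suppose that $\sigma^+\ne\sigma^-$ and that distinct actions give distinct coefficients $(a^\pm,b^\pm)$.

- If $1/4<H\le1/2$, the restriction of $Y(t,\cdot)$ to one interval in each phase almost surely determines $\xi$ and the paths of $u_1$, $u_2$ and $B^H$ on $[0,t]$. One Borel map and one null set serve for all times, initial states and measurable controls (Theorem 11). We call this property *perfect recall*.
- In the same range, strategies that use the whole past are Markov feedbacks, and each open-loop Nash equilibrium is the outcome of a feedback Nash equilibrium (Corollary 14).
- If $H>1/2$ and the players directly control the coefficients of one phase, there are bounded initial states for which even the whole terminal profile fails to determine the controls (Theorem 13).

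Time-dependent diffusion and convection coefficients are usually identified from measurements taken throughout the time interval, as in Jones [12] and Hussein, Lesnic, Ivanchov and Snitko [10]. Final-time data have been used to recover coefficients that depend on space; see Isakov [11] and, recently, Lin and Lin [14]. Alberola, Aroua and Caro [3] recover a time-dependent potential from final states, using all initial states. We know of no earlier result that recovers measurable time-dependent diffusivities and drifts from one state when the initial state and the forcing are unknown too.

Our proof borrows two ideas. The first is backward uniqueness for the heat equation on a half-line without boundary conditions, found in Micu and Zuazua [16] and Escauriaza, Seregin and Šverák [8]. It determines a boundary input when the coefficients are known. The second is that a boundary can be located from one measurement if the solution cannot be continued across it. This idea appears for corners in Friedman and Isakov [9] and in Blåsten, Päivärinta and Sylvester [5].

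Here the noise is what prevents continuation. In the clock and moving frame of each phase, the interface becomes a curve that records the drift, and the heat flux through this curve is unbounded on every time interval. The snapshot therefore determines both curves. Conservation of heat synchronizes the two clocks, and the law of the iterated logarithm recovers real time. The argument needs unbounded phases, and it does not cover state-dependent $\kappa$ and $\sigma$ or the distributed actuators of [2, Section 4].

Section 2 gives the pathwise theory of (1) and the properties of the interface flux. Section 3 proves the recovery theorem, its sharpness and its consequences for equilibria. Section 4 contains two examples from heat regulation.

## 2 The Two-Phase Convection–Diffusion SPDE

### 2.1 Problem Formulation

The players choose actions in compact intervals $U_1$ and $U_2$. We write $u=(u_1,u_2)\in U=U_1\times U_2$ and
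$$
c(u)=\big(a^+(u_1),a^-(u_1),b^+(u_2),b^-(u_2)\big).
$$

**Hypothesis 1** (Coefficients). *We have $\rho^\pm>0$ and $\sigma^\pm\in\mathbb R$. The maps $\kappa^\pm:U\to\mathbb R$ and $c:U\to\mathcal C:=[\lambda,\Lambda]^2\times[-\Lambda,\Lambda]^2$ are continuous, where $0<\lambda\le\Lambda$.*

**Hypothesis 2** (Nondegeneracy). *The jump $\Delta:=\sigma^+-\sigma^-$ is nonzero, and $c$ is injective.*

Neither part of Hypothesis 2 can be dropped from Theorem 11. Indeed, let $\kappa=0$. Two actions with the same image under $c$ then have the same effect. If moreover $\Delta=0$ and $\xi=0$, then $Y=\sigma B^H$ for all controls.

**Notation.** We use the spaces
$$
\mathbb H=L^2\big(\mathbb R,e^{-|x|}\rho(x)^{-1}dx\big),\qquad V=\{f\in\mathbb H: f'\in\mathbb H\}.
$$
The weight makes bounded functions belong to $\mathbb H$. We fix nonempty bounded open intervals $I^\pm\subset\{\pm x>0\}$ and put $I=I^-\cup I^+$. The *snapshot* at time $t$ is $Y(t)|_I\in L^2(I)$.

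We work path by path. A *history* consists of a horizon $T>0$, an initial state $\xi\in\mathbb H$, a measurable function $c=(a^+,a^-,b^+,b^-):(0,T)\to\mathcal C$, and two paths $N^\pm\in C^\gamma[0,T]$ that vanish at $0$, for some $\gamma>1/4$. We set
$$
N(t,x)=N^\pm(t)\quad(\pm x>0),\qquad w=N^+-N^-,\qquad d^\pm=\rho^\pm a^\pm/2.
$$
Equation (1), with control $u$ and noise path $g$, corresponds to
$$
c(t)=c(u(t)),\qquad N^\pm(t)=\sigma^\pm g(t)+\int_0^t\kappa^\pm(u(r))\,dr. \tag{3}
$$
A *solution* is a function $Y\in L^2(0,T;V)$ such that, for every compactly supported Lipschitz function $\varphi$ and almost every $t$,
$$
\int_{\mathbb R}\big(Y(t)-N(t)-\xi\big)\varphi\,\frac{dx}\rho=\int_0^t\!\!\int_{\mathbb R}\Big(-\frac a2Y_x\varphi'+\frac b\rho Y_x\varphi\Big)dx\,dr. \tag{4}
$$
For Brownian noise and predictable controls, this is the usual variational formulation.

### 2.2 Existence, Uniqueness and Continuity

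**Theorem 3** (Pathwise solution). *Every history has a unique solution. It belongs to $C([0,T];\mathbb H)$, and $Y(t)$ depends only on the data up to time $t$. Moreover,*
$$
\|Y\|_{C([0,T];\mathbb H)}+\|Y\|_{L^2(0,T;V)}\le C\big(\|\xi\|_{\mathbb H}+\|N^+\|_{C^\gamma}+\|N^-\|_{C^\gamma}\big),
$$
*with $C$ independent of $c$.*

*Proof.* We first remove the jump of $N$. Extend $w$ by zero to negative times. Take $\eta\in C_c^\infty(0,1)$ of integral one and put $w_\varepsilon(t)=\int\eta(r)w(t-\varepsilon r)\,dr$. Then
$$
|\partial_tw_\varepsilon|+|\partial_\varepsilon w_\varepsilon|+\varepsilon|\partial_\varepsilon^2w_\varepsilon|\le C\|w\|_{C^\gamma}\,\varepsilon^{\gamma-1}.
$$
Let $\chi\in C_c^\infty(-1,1)$ equal one near $0$. Define $F(t,x)=x\chi(x)w_{x^2}(t)$ for $x>0$, and $F=0$ for $x\le0$. Then $F_x$ is bounded, $F_x(t,0+)=w(t)$, and
$$
|F_t|+|F_{xx}|\le C\|w\|_{C^\gamma}\,x^{2\gamma-1}\qquad(0<x<1).
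$$
The right side is square integrable because $\gamma>1/4$. Thus $E=N-F_x$ has no jump at the interface, belongs to $C([0,T];\mathbb H)\cap L^2(0,T;V)$, and vanishes at $t=0$.

Put $X=Y-E$ and use $\int F_x\varphi\,dx/\rho=-\int F\varphi'\,dx/\rho^+$. With test functions $e^{-|x|}\varphi$, equation (4) becomes
$$
\dot X=\mathcal A(t)X+f,\qquad X(0)=\xi,
$$
in the triple $V\subset\mathbb H\subset V^*$. Here $f\in L^2(0,T;V^*)$ is linear in $E_x$ and $F_t$. The weight contributes only a bounded first-order coefficient, so the form of $-\mathcal A(t)$ is bounded and satisfies Gårding's inequality, uniformly in $c$. Lions' theorem [15, Chapter 3] gives existence, uniqueness and the estimate. Uniqueness on $[0,t]$ shows that $Y(t)$ depends only on the earlier data. ∎

In particular, (4) holds for every $t$.

**Lemma 4** (Continuity). *Consider histories with a common horizon. Suppose that $\xi_n\rightharpoonup\xi$ in $\mathbb H$, that $c_n\to c$ in the weak-star topology of $L^\infty$, and that $N_n^\pm\to N^\pm$ uniformly with bounded $C^\gamma$ norms. If $t_n\to t$, then $Y_n(t_n)\rightharpoonup Y(t)$ in $\mathbb H$.*

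*Proof.* By Theorem 3 we may pass to a subsequence that converges weakly in $L^2(0,T;V)$. In each phase, $Z=Y_n-N_n$ solves
$$
Z_t=d_n^\pm(t)Z_{xx}+b_n^\pm(t)Z_x,
$$
and so do its spatial derivatives. Interior energy estimates therefore bound $\partial_xY_n$ in $H^1_{\rm loc}((0,T)\times\{x\ne0\})$. Hence $\partial_xY_n$ converges strongly in $L^2_{\rm loc}$ of this set. Since it is bounded in $L^2((0,T)\times(-R,R))$, it also converges in $L^1((0,T)\times(-R,R))$ for every $R$.

The right side of (4) now converges, uniformly in $t$. By uniqueness, the limit of $Y_n$ is $Y$. Equation (4) and the bound in $C([0,T];\mathbb H)$ give the claim. ∎

### 2.3 Some Properties of the Interface

Each phase has its own clock $S^\pm$, which runs backward from $T$, and its own displacement $\beta^\pm$:
$$
S^\pm(t)=\int_t^Td^\pm(r)\,dr,\qquad L^\pm=S^\pm(0),\qquad \beta^\pm(S^\pm(t))=\mp\int_t^Tb^\pm(r)\,dr. \tag{5}
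$$
The clocks are bi-Lipschitz, and $\beta^\pm$ is Lipschitz on $[0,L^\pm]$. For $x>0$ define
$$
z^\pm(S^\pm(t),x)=Y(t,\pm x)-N^\pm(t)+N^\pm(T). \tag{6}
$$
We omit the sign in statements that hold for both phases. By (4), $z_s+z_{xx}=\beta'z_x$. Therefore $v(s,y)=z(s,y-\beta(s))$ satisfies
$$
v_s+v_{yy}=0\quad\text{in }D=\{(s,y):0<s<L,\ y>\beta(s)\},
$$
and $v^\pm(0,y)=Y(T,\pm y)$. The flux $z_x(s,0)$ need not exist, but its primitive does.

**Lemma 5** (Transmission conditions). *There are continuous functions $Q^\pm$ on $[0,L^\pm]$ such that, for every compactly supported Lipschitz function $\varphi$ on $[0,\infty)$,*
$$
\varphi(0)Q(s)=\int_0^\infty\big(z(s)-z(0)\big)\varphi\,dx-\int_0^s\!\!\int_0^\infty z_x\,(\varphi'+\beta'\varphi)\,dx\,dr. \tag{7}
$$
*Moreover,*
$$
\frac{Q^+(S^+(t))}{\rho^+}+\frac{Q^-(S^-(t))}{\rho^-}=0\qquad\text{for all }t, \tag{8}
$$
$$
z^+(S^+(t),0)-z^-(S^-(t),0)=w(T)-w(t)\qquad\text{for a.e. }t. \tag{9}
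$$

*Proof.* The right side of (7) is continuous in $s$ and linear in $\varphi$. It vanishes when $\varphi(0)=0$, as we see by extending $\varphi$ by zero to the other phase and using (4). It is therefore a multiple of $\varphi(0)$, which defines $Q$.

Equation (4) between the times $t$ and $T$, with an even test function, gives (8). Finally, $Y(t)$ belongs to $V$ for almost every $t$ and is then continuous at $0$. This gives (9). ∎

We call a history *rough* if $w$ is not $\frac12$-Hölder on any subinterval of $[0,T]$.

**Lemma 6** (Unbounded flux). *For a rough history, neither $Q^+$ nor $Q^-$ is Lipschitz on any interval.*

*Proof.* Suppose the contrary. By (8) there is an open time interval $J$ such that $Q^\pm$ is Lipschitz on $S^\pm(J)$ for both signs.

Fix a phase, write $S(J)=(s_0,s_1)$, and extend $z$ evenly in $x$. Applying (7) to $\varphi(x)+\varphi(-x)$ gives
$$
z_s+z_{xx}=\beta'\operatorname{sgn}(x)z_x+2Q'(s)\delta_0\qquad\text{on }(s_0,s_1)\times\mathbb R.
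$$
Let $G(r,x)=(4\pi r)^{-1/2}e^{-x^2/4r}$ and
$$
P(s,x)=-2\int_s^{s_1}G(r-s,x)Q'(r)\,dr.
$$
Then $P_s+P_{xx}=2Q'\delta_0$. Since $\int_0^\infty|G_x(r,x)|\,dr=1/2$ for $x\ne0$, we have $|P_x|\le\|Q'\|_\infty$.

The difference $R=z-P$ has $R,R_x\in L^2_{\rm loc}$ and solves
$$
R_s+R_{xx}=\beta'\operatorname{sgn}(x)(R_x+P_x).
$$
Interior $L^p$ estimates for the heat operator give $R\in W^{1,2}_{2,\rm loc}$. The parabolic Sobolev embedding in one space dimension gives $R_x\in L^6_{\rm loc}$. Repeating these two steps gives $R\in W^{1,2}_{6,\rm loc}$ and $R_x\in L^\infty_{\rm loc}$. This holds in both phases, so $Y_x$ is bounded on $J'\times(-1,1)$ for each compact interval $J'\subset J$.

Choose $\zeta\in C_c^\infty(-1,1)$ with $\int_{\pm x>0}\zeta\,dx/\rho=\pm1$, and put $\zeta_r(x)=\zeta(x/r)$ for $0<r\le1$. Since $\int\zeta_r\,dx/\rho=0$, the gradient bound yields
$$
\Big|\int Y(t)\zeta_r\,\frac{dx}\rho\Big|\le Cr^2\qquad(t\in J').
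$$
On the other hand, $\int N(t)\zeta_r\,dx/\rho=rw(t)$. Equation (4) thus gives
$$
r|w(t)-w(t')|\le C\big(r^2+|t-t'|\big)\qquad(t,t'\in J').
$$
The choice $r=|t-t'|^{1/2}$ shows that $w$ is $\frac12$-Hölder on $J'$, a contradiction. ∎

From now on, a tilde marks the objects attached to a second history with the same $\rho^\pm$.

**Lemma 7** (Backward uniqueness in one phase). *If $Y(T)=\tilde Y(\tilde T)$ on $I^+$, then $v^+=\tilde v^+$ on $D^+\cap\tilde D^+$. The same holds in the other phase.*

*Proof.* By Theorem 3, $\sup_s\int_{\beta(s)}^\infty|v(s,y)|^2e^{-y}dy$ is finite. We apply interior estimates for the heat equation on cylinders $[s,s+r^2]\times[y-r,y+r]$. They show that $v$ is smooth, and analytic in $y$, on $\{0\le s<L,\ y>\beta(s)\}$. They also give $|v|\le Ce^{y/2}$ on $[0,\ell]\times[y_0,\infty)$ whenever $\ell<L$ and $y_0$ is large. The same is true of $\tilde v$. By analyticity, $v(0,\cdot)=\tilde v(0,\cdot)$ on $(0,\infty)$.

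We use the following special case of [8, Theorem 5.1]. A smooth solution of $f_s+f_{yy}=0$ on $[0,\ell]\times[y_0,\infty)$, with $|f|\le Ce^{Cy^2}$ and $f(0,\cdot)=0$, vanishes identically. No condition at $y_0$ is required.

Applied to $v-\tilde v$, this gives equality for every $s<L\wedge\tilde L$ and all large $y$. Analyticity extends the equality to $y>\beta(s)\vee\tilde\beta(s)$. ∎

## 3 The Game Problem

### 3.1 Recovery up to a Change of Time

Running a history at a different speed does not change its terminal state. Neither does moving a spatially constant term between the forcing and the initial state, nor restarting from an intermediate state. For rough histories there is no other ambiguity.

**Theorem 8** (Pathwise recovery). *Suppose that two rough histories satisfy $Y(T)=\tilde Y(\tilde T)$ on $I$. Label them so that $L^+\le\tilde L^+$. Then there is an increasing bi-Lipschitz map $\theta$ from $[0,T]$ onto an interval $[t_0,\tilde T]\subset[0,\tilde T]$ such that*
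$$
c(t)=\theta'(t)\,\tilde c(\theta(t))\qquad\text{for a.e. }t, \tag{10}
$$
*and, for every $t$,*
$$
w(T)-w(t)=\tilde w(\tilde T)-\tilde w(\theta(t)), \tag{11}
$$
$$
Y(t)-N(t)+N(T)=\tilde Y(\theta(t))-\tilde N(\theta(t))+\tilde N(\tilde T). \tag{12}
$$

*Proof.* Put $\ell^\pm=L^\pm\wedge\tilde L^\pm$.

**The two curves.** Fix a phase and suppose that $\tilde\beta(s_*)<\beta(s_*)$ for some $s_*\in(0,\ell)$. The point $(s_*,\beta(s_*))$ then lies in the open set $\tilde D$, where $\tilde v$ is smooth. By Lemma 7,
$$
z(s,x)=\tilde v(s,x+\beta(s))
$$
for $s$ near $s_*$ and small $x>0$. Hence $z$ is Lipschitz there, up to $x=0$. Taking $\varphi$ of small support in (7) shows that $Q$ is Lipschitz near $s_*$, which contradicts Lemma 6.

The opposite inequality is excluded by symmetry. Therefore $\beta^\pm=\tilde\beta^\pm$ on $[0,\ell^\pm]$. Lemma 7 and (7) give $z^\pm=\tilde z^\pm$ and $Q^\pm=\tilde Q^\pm$ on the same intervals.

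**The two clocks.** Let $\tau=S^-\circ(S^+)^{-1}$, an increasing homeomorphism with $\tau(0)=0$. By (8),
$$
Q^+=-\frac{\rho^+}{\rho^-}\,Q^-\circ\tau,\qquad \tilde Q^+=-\frac{\rho^+}{\rho^-}\,\tilde Q^-\circ\tilde\tau.
$$
We claim that $\tau=\tilde\tau$ on $[0,\ell^+]$. Suppose that $\tilde\tau(s_1)<\tau(s_1)$ for some $s_1\le\ell^+$; the other case is symmetric. Let $s_0$ be the last point of $[0,s_1]$ at which the two maps agree.

For $s\in(s_0,s_1]$ we have $\tilde\tau(s)\le\ell^-$, and the point $\psi(s)=\tau^{-1}(\tilde\tau(s))$ lies in $(s_0,s)$. Moreover,
$$
Q^+(\psi(s))=-\frac{\rho^+}{\rho^-}\,Q^-(\tilde\tau(s))=\tilde Q^+(s)=Q^+(s).
$$
The iterates $\psi^n(s)$ decrease to $s_0$, because $\psi$ is continuous and has no fixed point in $(s_0,s_1]$. Thus $Q^+$ is constant on $[s_0,s_1]$. This again contradicts Lemma 6.

**Conclusion.** Set $\theta=(\tilde S^+)^{-1}\circ S^+$. We have shown that $\tilde S^\pm\circ\theta=S^\pm$ for both signs. Differentiating this identity and $\tilde\beta^\pm\circ\tilde S^\pm\circ\theta=\beta^\pm\circ S^\pm$, with the help of (5), gives (10). Identity (12) is the equality $z^\pm=\tilde z^\pm$ written through (6). Finally, (9) gives (11) almost everywhere, and hence everywhere by continuity. ∎

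**Remark 9** (One window). The first step recovers $\beta^+$ from $I^+$ alone. Suppose that $b^+(u_2)/a^+(u_1)$ is injective on the set of actions in use. Then $(\beta^+)'$ determines $u$ as a function of $s$, and $T-t=\int_0^{S^+(t)}ds/d^+$ determines the time. For rough histories with a given horizon, one window then determines both controls.

### 3.2 Recovery of the Controls and of the Noise

The local law of the iterated logarithm [4] states that, for each fixed $t$, the path $g=B^H$ almost surely satisfies
$$
\limsup_{r\downarrow0}\frac{|g(t+r)-g(t)|}{r^H\sqrt{2\log\log(1/r)}}=1. \tag{13}
$$
Let $\mathcal W_H$ be the set of paths $g\in C[0,T]$ that vanish at $0$, are Hölder of some order greater than $1/4$, and satisfy (13) for almost every $t$. The upper limit may be taken along rationals. Fubini's theorem then shows that $\mathcal W_H$ is Borel and that $\mathbb P(B^H\in\mathcal W_H)=1$ when $H>1/4$.

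**Lemma 10** (The noise fixes the time scale). *Let $1/4<H\le1/2$ and $\Delta\ne0$. Consider two histories with the same horizon and the same terminal snapshot. Suppose that $w-\Delta g$ and $\tilde w-\Delta\tilde g$ are Lipschitz, where $g$ and $\tilde g$ satisfy (13) almost everywhere. Then (10)–(12) hold with $\theta(t)=t$.*

*Proof.* Both $w$ and $\tilde w$ satisfy (13) almost everywhere, with $|\Delta|$ in place of $1$. Since $H\le1/2$, both histories are rough, and Theorem 8 applies.

Bi-Lipschitz maps preserve null sets. So for almost every $t$, the derivative $\theta'(t)$ exists and is positive, and the iterated logarithm law holds for $w$ at $t$ and for $\tilde w$ at $\theta(t)$. At such a point, (11) gives $|\Delta|=|\Delta|\,\theta'(t)^H$. Thus $\theta'=1$ almost everywhere. Since $\theta$ fixes the common horizon, it is the identity. ∎

**Theorem 11** (Perfect recall). *Assume Hypotheses 1 and 2, and let $1/4<H\le1/2$. There is a Borel map*
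$$
\Phi:(0,T]\times L^2(I)\to\mathbb H\times L^1(0,T;\mathbb R^2)\times C[0,T]
$$
*with the following property. For every noise path $g\in\mathcal W_H$, every $\xi\in\mathbb H$ and every measurable $u:(0,T)\to U$, the solution of (1) satisfies*
$$
\Phi\big(t,Y(t)|_I\big)=\big(\xi,\ u\mathbf 1_{[0,t]},\ g(\cdot\wedge t)\big)\qquad\text{for all }t\in(0,T]. \tag{14}
$$

*Proof.* Let $\mathcal E$ be the set of $(t,\xi,u,g)$ in $(0,T]\times\mathbb H\times L^1\times C[0,T]$ such that:

- $u\in U$ almost everywhere on $(0,t)$, and $u=0$ after $t$;
- $g$ vanishes at $0$, is constant after $t$, is Hölder of some order greater than $1/4$, and satisfies (13) almost everywhere on $(0,t)$.

This is a Borel subset of a Polish space. Define $\Gamma(t,\xi,u,g)=(t,Y(t)|_I)$ on $\mathcal E$.

**Injectivity.** Suppose that two points have the same image. They have the same $t$, and Lemma 10 applies to the histories (3) with horizon $t$. By (10) and Hypothesis 2, $u=\tilde u$. By (11), $w=\tilde w$, so $g=\tilde g$ and $N=\tilde N$. Then (12) at time zero gives $\xi=\tilde\xi$.

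**Measurability.** The set $\mathcal E$ is the union of the relatively closed sets $\{\|g\|_{C^{1/4+1/n}}\le n\}$, $n\ge2$. On each of them the snapshot is weakly continuous. This follows from Lemma 4, after extending $u$ beyond $t$ by a fixed action. Since $L^2(I)$ is separable, $\Gamma$ is Borel.

By the Lusin–Souslin theorem [13, Section 15.A], an injective Borel map from a Borel subset of a Polish space to a Polish space has Borel range and Borel inverse. On the range of $\Gamma$, we take for $\Phi$ the last three components of $\Gamma^{-1}$. Elsewhere we set $\Phi=0$. ∎

The next corollary shows that finitely many imprecise measurements give approximate recovery, uniformly over all controls. Its proof gives no rate. Let $(e_k)$ be an orthonormal basis of $L^2(I)$.

**Corollary 12** (Finitely many measurements). *Under the assumptions of Theorem 11, let $\varepsilon,M>0$. There are a set $\mathcal K\subset\mathcal W_H$ with $\mathbb P(B^H\in\mathcal K)\ge1-\varepsilon$ and an integer $n$ with the following property. Take two solutions with noise paths in $\mathcal K$, initial states of norm at most $M$, and arbitrary measurable controls. If*
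$$
\max_{k\le n}\big|\langle Y(T)-\tilde Y(T),e_k\rangle_{L^2(I)}\big|\le\frac1n,
$$
*then*
$$
\sup_{t\le T}\Big|\int_0^t\big(c(u(r))-c(\tilde u(r))\big)dr\Big|\le\varepsilon.
$$

*Proof.* Fix $\gamma\in(1/4,H)$. By inner regularity we can choose $\mathcal K\subset\mathcal W_H$ of probability at least $1-\varepsilon$, compact in $C[0,T]$ and bounded in $C^\gamma$.

Suppose that there is a counterexample for every $n$. Along a subsequence, both sequences of histories converge in the sense of Lemma 4. The limiting coefficients take values in the convex set $\mathcal C$. Each limiting $w$ is the sum of a Lipschitz function and $\Delta g$ for some $g\in\mathcal K$.

By Lemma 4 the two limits have the same terminal snapshot. By Lemma 10 they have the same coefficients. Weak-star convergence of the coefficients implies uniform convergence of their primitives, and this contradicts the choice of the counterexamples. ∎

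### 3.3 Concealment for Smoother Noise

For $H>1/2$, the noise can be compatible with a bounded flux. The first player can then tune the diffusivity so that the solution in the right phase continues smoothly across the interface. We use this to hide the moves of the second player.

**Theorem 13** (Sharpness of $H=1/2$). *Let $1/2<H<1$, $\Delta\ne0$ and $\kappa=0$. Suppose that $a^+(u_1)=u_1$ and $b^+(u_2)=u_2$, while $a^-$ is constant and $b^-=0$. Assume that $U_1\subset(0,\infty)$ has an interior point $\bar u$, and that $0$ is interior to $U_2$.*

*For every $\varepsilon>0$ there are a bounded deterministic $\xi$ and two continuous control pairs $u^{(1)}$ and $u^{(-1)}$, adapted to $B^H$, such that*
$$
\int_0^{T/2}u_2^{(1)}\,dt>0>\int_0^{T/2}u_2^{(-1)}\,dt\qquad\text{almost surely}, \tag{15}
$$
*while the two laws of $Y(T)$ on $\mathbb H$ are within $\varepsilon$ in total variation.*

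This model satisfies Hypotheses 1 and 2. If the controls were almost surely a Borel function of $Y(T)$, then (15) would make the two laws mutually singular. So in this model, and for $H>1/4$, perfect recall holds if and only if $H\le1/2$.

*Proof.* Put
$$
k_+=(\rho^+\bar u/2)^{-1/2},\qquad k_-=(d^-)^{-1/2},\qquad m_+=\frac1{\bar uk_+},\qquad m_-=\frac1{a^-k_-}.
$$
Let $\xi(x)=Mm_\pm\sin(k_\pm x)$ on $\{\pm x>0\}$, with $M>0$ to be chosen.

**The left phase.** Let $g$ be Hölder of order greater than $1/2$, with $g=0$ on $(-\infty,0]$. Its half derivative
$$
\mathcal Dg(t)=\frac1{2\sqrt\pi}\int_0^\infty\frac{g(t)-g(t-r)}{r^{3/2}}\,dr
$$
is continuous and satisfies $g(t)=\int_0^t(\pi(t-r))^{-1/2}\,\mathcal Dg(r)\,dr$; see [17, Section 13]. For $x\le0$ set
$$
K(t,x)=\Delta\int_0^t\frac{e^{-x^2/(4d^-(t-r))}}{\sqrt{\pi(t-r)}}\,\mathcal Dg(r)\,dr.
$$
This single-layer potential is bounded, has bounded gradient, vanishes at $t=0$ and solves $K_t=d^-K_{xx}$. Its boundary values are
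$$
K(t,0)=\Delta g(t),\qquad K_x(t,0-)=k_-\Delta\,\mathcal Dg(t).
$$

**The controls.** Let $\delta>0$, and let $\Pi$ be the projection of $\mathbb R$ onto $[-\delta,\delta]$. Put
$$
j(t)=e^{-t}+\Pi\big(a^-k_-\Delta\,\mathcal Dg(t)/M\big).
$$
Take $p\in C_c^\infty(0,T)$ with $p(T/2)>0$ and $\|p\|_{C^1}\le\delta$. Define $A$ and $\alpha$ by
$$
A'=-\frac{j}{\sqrt{1-p^2/A^2}},\qquad A(0)=1,\qquad \alpha=\arcsin(p/A).
$$
For $A\in[e^{-T}/2,2]$ and small $\delta$, the right side of the differential equation is Lipschitz in $A$ and equals $-e^{-t}+O(\delta)$. The solution therefore exists on $[0,T]$. It satisfies $A=e^{-t}+O(\delta)$ and $\alpha=O(\delta)$ in $C^1$, uniformly in $g$, $M$ and $p$. We fix $\delta$ so small that, for $\iota=\pm1$, the controls
$$
u_1=-\bar uA'/A,\qquad u_2=\iota\alpha'/k_+ \tag{16}
$$
take values in $U$. They depend on $g$ in a nonanticipating way.

**Two histories with the same terminal state.** Let $F_\iota(g)$ be the terminal state produced by the controls (16) and the noise path
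$$
g_\iota=g-\iota Mm_+p/\Delta.
$$
The map $F_\iota$ is Borel by Lemma 4. Consider the set
$$
\mathcal G=\{g:\ a^-k_-|\Delta|\,\|\mathcal Dg\|_\infty\le M\delta\}.
$$
For $g\in\mathcal G$ we claim that the solution is
$$
Y(t,x)=\begin{cases}\sigma^+g_\iota(t)+Mm_+A(t)\sin\big(k_+x+\iota\alpha(t)\big),&x>0,\\[2pt] \sigma^-g_\iota(t)+Mm_-e^{-t}\sin(k_-x)+K(t,x),&x<0.\end{cases}
$$
This function has the right initial value and, by (16), solves the equation in each phase. At the interface,
$$
Y(t,0+)-Y(t,0-)=\Delta g_\iota+\iota Mm_+p-\Delta g=0,
$$
$$
u_1Y_x(t,0+)=-MA'\cos\alpha=Mj=a^-Y_x(t,0-).
$$
Integration by parts gives (4), which proves the claim. Since $p(T)=\alpha(T)=0$, we obtain $F_1=F_{-1}$ on $\mathcal G$.

**Comparison of the laws.** Define $u^{(\iota)}$ by (16) with $g=B^H+\iota Mm_+p/\Delta$, so that $g_\iota=B^H$. These controls are adapted. They satisfy (15) because $\alpha(0)=0<\alpha(T/2)$.

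Let $\mu$ be the law of $B^H$, and let $\mu_\iota$ be the law of $B^H+\iota Mm_+p/\Delta$. The terminal state under $u^{(\iota)}$ has law $\mu_\iota\circ F_\iota^{-1}$. The distance between the two terminal laws is therefore at most
$$
d_{\rm TV}(\mu_1,\mu)+\mu(\mathcal G^c)+d_{\rm TV}(\mu,\mu_{-1}).
$$
Since $\|\mathcal DB^H\|_\infty$ is almost surely finite, we can choose $M$ with $\mu(\mathcal G^c)<\varepsilon/2$.

The Cameron–Martin space of $B^H$ consists of the fractional integrals of order $H+1/2$ of $L^2$ functions [7], so it contains $C_c^\infty(0,T)$. By the Cameron–Martin formula, the other two terms tend to zero when $p$ is multiplied by a positive number tending to zero. The set $\mathcal G$ does not depend on $p$, so the sum can be made smaller than $\varepsilon$. ∎

### 3.4 Feedback Nash Equilibria

Fix $\xi$, and let $\mathbb F=(\mathcal F_t)$ be the completed filtration of $B^H$. We use the set $\mathcal E$ and the map $\Gamma$ from the proof of Theorem 11.

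A *strategy* of player $i$ is a Borel map $\pi_i:\mathcal E\to U_i$. Like the strategies of Buckdahn, Cardaliaguet and Rainer [6], it may react to the past noise and to the opponent's past actions. An *outcome* of $(\pi_1,\pi_2)$ is an $\mathbb F$-predictable control pair such that
$$
u_i(t)=\pi_i\big(t,\xi,u\mathbf 1_{[0,t]},B^H(\cdot\wedge t)\big)\qquad dt\otimes d\mathbb P\text{-a.e.},\quad i=1,2.
$$
A strategy is a *feedback* if it equals $f_i\circ\Gamma$ for a Borel map $f_i$, so that it prescribes $u_i(t)=f_i(t,Y(t)|_I)$.

Let $J^1$ and $J^2$ be arbitrary cost functionals of the control pair. A pair of strategies, together with an outcome, is a *Nash equilibrium* if no outcome of a unilateral change of strategy lowers the cost of the player who changes.

**Corollary 14** (Feedback representation). *Assume Hypotheses 1 and 2, and let $1/4<H\le1/2$.*

1. *Every strategy is a feedback. In particular, the game with full observation of the past and the feedback game have the same Nash equilibria.*
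2. *Every open-loop Nash equilibrium in $\mathbb F$-predictable controls is the unique outcome of a feedback Nash equilibrium.*
3. *For every $\mathbb F$-predictable control pair and every $t>0$, the snapshot $Y(t)|_I$ generates $\mathcal F_t$ up to null sets.*

*Proof.* For the first assertion, take $f_i=\pi_i\circ\Gamma^{-1}$ on the range of $\Gamma$ and a fixed action elsewhere.

For the second, write each equilibrium control $\hat u_i$, up to a null set, as a Borel function of $(t,B^H(\cdot\wedge t))$. This function is a strategy, hence a feedback. It produces $\hat u_i$ whatever the opponent does. Every outcome of a unilateral change is thus an open-loop deviation, and it cannot lower the deviating player's cost.

The third assertion follows from the measurability of $\Gamma$ and from (14). ∎

## 4 Examples from Heat Regulation

### 4.1 Homogeneous Case

**Example 15** (A rod with little memory). Suppose that the two phases have the same coefficients, and put $d=\rho a/2$. The operators (2) then commute, and
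$$
Y(T,x)=\Big(G\Big(\int_0^Td(u_1)\,dt,\cdot\Big)*\xi\Big)\Big(x+\int_0^Tb(u_2)\,dt\Big)+\int_0^T\kappa(u)\,dt+\sigma B^H(T).
$$
Rearranging the actions in time leaves the terminal temperature unchanged. Of the noise path, only the endpoint is retained.

### 4.2 Two-Phase Case with Controlled Noise Intensity

In [2, Section 4.2], the noise intensity in each phase is the square root of the conductivity. Once the conductivity is controlled, the intensity is controlled as well. We therefore take $H=1/2$, write $B=B^{1/2}$, and replace the last term of (1) by $\sigma(x,u(t))\,dB(t)$.

**Theorem 16** (Controlled intensity). *Let $\rho^\pm$, $c$ and $\kappa^\pm$ satisfy Hypothesis 1. Let $\sigma^\pm:U\to\mathbb R$ be continuous, with $\sigma^+(u)\ne\sigma^-(u)$ for every $u\in U$.*

1. *Suppose that $c(u)$ and $c(u')$ are never proportional for $u\ne u'$. Then there is a Borel map $\Psi$ such that $\Psi(Y(T)|_I)=u$ almost surely, for every $\xi\in\mathbb H$ and every predictable control pair. The map does not depend on $\sigma^\pm$ or $\kappa^\pm$.*
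2. *If $\sigma^\pm=\sqrt{a^\pm(u_1)}$ and $\kappa=0$, this condition on $c$ is also necessary for such a map to exist.*

*Proof.* The forcing paths are now
$$
N^\pm(t)=\int_0^t\kappa^\pm(u)\,dr+\int_0^t\sigma^\pm(u)\,dB.
$$
They are almost surely Hölder of order $1/3$. By compactness, $|\sigma^+-\sigma^-|$ is bounded above and away from zero. The Dambis–Dubins–Schwarz theorem then represents the martingale part of $w$ as a Brownian motion run with a bi-Lipschitz clock. Hence the history is almost surely rough.

Replacing $(\xi,N^+,N^-)$ by $(\xi+N^-(T),w,0)$ changes the solution by $N^-(T)-N^-(t)$, and so preserves $Y(T)$. It is therefore enough to consider rough histories with horizon $T$ and $N^-=0$. They are described by a Borel set of triples $(\xi,u,w)$.

If two such triples give the same snapshot, then (10) reads
$$
c(u(t))=\theta'(t)\,c(\tilde u(\theta(t))).
$$
The assumption on $c$ forces $u=\tilde u\circ\theta$ and $\theta'=1$ almost everywhere. Thus $\theta$ is the identity, and the triples coincide by (11) and (12). The Lusin–Souslin argument of Theorem 11 now gives $\Psi$.

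For the second assertion, suppose that $c(u')=\nu c(u)$ with $u\ne u'$. Then $\nu>0$ and $\sigma^\pm(u')=\sqrt\nu\,\sigma^\pm(u)$. Play $u$ on one half of $[0,T]$ and $u'$ on the other half. Use the clock that runs at speed $1$ under $u$ and at speed $\nu$ under $u'$. In this clock, the equation is the one with constant action $u$, driven by a standard Brownian motion up to time $(1+\nu)T/2$. The two orders of play therefore give $Y(T)$ the same law, and no map can distinguish them. ∎

For instance, take $\sigma^\pm=\sqrt{a^\pm}$, $\kappa=0$, $b^\pm=u_2$ and $U_1=[2,3]$. If $a^+=u_1$ and $a^-=1$, one snapshot reveals the whole play. If $a^+=2u_1$ and $a^-=u_1$, and $0\in U_2$, it does not, although the noise intensity still jumps at the interface.
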